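# Linear tolls beyond a single source: Toll bounds from the feasibility inequalities of a network

Claude

*Autonomous unpublished manuscript*

## Abstract

Fleischer showed that in a single source network, tolls of size $\alpha_{\max}L$ induce heterogeneous users to form a flow of minimum average latency. (Here $\alpha_{\max}$ is the largest valuation of time and $L$ is the largest path latency.) We extend this to a bound for every multicommodity network, stated in terms of the inequalities that decide whether the demands can be routed. On every acyclic network with $n$ nodes and $m$ edges, the bound is within a factor $3mn$ of that network's worst case.

We obtain the linear bound for a class of networks that includes single source networks and planar corridors with any number of sources and sinks. In this class, users may have arbitrary continuous preferences with bounded willingness to pay. Among acyclic networks, it is exactly the class in which Fleischer's bound on each user's total payment holds.

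We also prove the linear bound on edge tolls for two-terminal series parallel graphs with arbitrary commodities. For acyclic networks that stay planar when each sink is joined to its source, the worst-case toll is $\Theta(m\alpha_{\max}L)$.

*Keywords:* Selfish routing; Tolls; Multicommodity flow; Metric inequalities

## 1. Introduction

The time needed to cross a link of a network grows with the traffic on it. We model this by a directed graph $G=(V,E)$ with $n$ nodes and $m$ edges, in which each edge has a nonnegative, nondecreasing, continuous *latency* function $l_e$. A flow $f$ that meets the demands and minimizes $\sum_e l_e(f_e)f_e$ is *system optimal*. Users who choose their own paths form a *Nash flow* [18], which need not be optimal. If all users value time equally, marginal cost tolls remove the loss [2].

Now let user $a$ have her own *valuation of time* $\alpha(a)$, so that she minimizes $\alpha(a)\cdot\text{latency}+\text{toll}$. For one commodity, Cole, Dodis and Roughgarden [4] proved that tolls can still induce the optimal flow. Their tolls are bounded by $n^3\alpha_{\max}$ times the largest edge latency. Fleischer [5] lowered this to $1+\alpha_{\max}L$ for networks with one source or one sink, and showed that user $a$ need pay at most $\alpha(a)L$ in total. For many commodities, optimal tolls exist [6,9,19], but the only published bound we know of is exponential in the size of the network [6].

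Fleischer's bound is tight on two parallel edges, so only its hypotheses can be improved. Does it need a single source? Does it need users whose costs are linear in time and money?

We show that it needs neither. The size of the tolls is governed by the inequalities that decide whether given capacities can carry the demands. For any such system, suitably scaled, optimal tolls can be written as a combination of its rows with multipliers at most $\alpha_{\max}L$ (Theorem 2). This has the following consequences.

* Call a network *standard* if nonnegativity is the only inequality needed. Single source networks are standard. So are planar corridors, in which any number of sources face their sinks in the same order across a planar graph (Corollary 6). Both of Fleischer's bounds hold in standard networks, even for nonlinear preferences with bounded willingness to pay (Theorem 5).
* In an acyclic network that is not standard, no bound of the form $K\alpha(a)L$ on total payments holds (Theorem 4).
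* Let $\Delta$ be the largest coefficient that the inequalities require. Tolls of size $m\Delta\alpha_{\max}L$ always suffice. Every acyclic network has an instance that needs $\Delta\alpha_{\max}L/(3n)$ (Theorem 4).

What if the commodities are placed arbitrarily? We show that the linear bound on edge tolls still holds in two-terminal series parallel graphs (Theorem 7). We conclude with acyclic networks that stay planar when each sink is joined to its source. Here a further factor of order $m$ is sufficient, and sometimes necessary (Theorem 8).

The inequalities we use are the metric inequalities of Iri [7] and of Onaga and Kakusho [13]. Our scaling resembles the vertex–facet distance in convex optimization [1] and the gap-one condition for shortest path weights [17]. Comparing a user's path with a path of least toll is the idea behind [5, Theorem 4].

## 2. Preliminaries

A *network* is a graph $G$ together with commodities $i=1,\dots,k$. Commodity $i$ has a source $s_i$, a sink $t_i\ne s_i$, a demand $d_i>0$, and a nonempty set $\mathcal P_i$ of simple $s_i$–$t_i$ paths. We assume $\sum_i d_i=1$, and write $\mathcal P$ for the disjoint union of the $\mathcal P_i$. The graph $G^+$ is $G$ with a *return arc* $(t_i,s_i)$ added for each $i$.

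The users form the interval $[0,1]$, and a set of measure $d_i$ belongs to commodity $i$. The function $\alpha:[0,1]\to[0,\alpha_{\max}]$ is measurable, with $\alpha_{\max}<\infty$. We ignore null sets of users.

A *routing* $\gamma$ measurably assigns to each user a path $\gamma(a)$ of her commodity. Its *flow* gives the measure of the users on each edge. With $\chi_P$ denoting the incidence vector of $P$, the feasible flows form the polytope
$$Q=\sum_i d_i\,\mathrm{conv}\{\chi_P:P\in\mathcal P_i\}.$$
A flow $f\in Q$ is *minimal* if no other $g\in Q$ satisfies $g\le f$. Acyclic flows are minimal, since $f-g$ would be a nonnegative circulation. Some system optimal flow is minimal: take one that minimizes $\sum_e f_e$. If latencies are positive at positive flow, all system optimal flows are minimal.

For $y\in\mathbb R^E$ and $P\in\mathcal P_i$, put
$$y(P)=\sum_{e\in P}y_e,\qquad \mathrm{dist}_y(i)=\min_{P'\in\mathcal P_i}y(P'),\qquad \mathrm{ex}_y(P)=y(P)-\mathrm{dist}_y(i).$$
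We call $\mathrm{ex}_y(P)$ the *excess* of $P$. The minimum of $y\cdot g$ over $g\in Q$ is $\min_Q y=\sum_i d_i\,\mathrm{dist}_y(i)$. A routing $\gamma$ with flow $g$ satisfies
$$y\cdot g-\min\nolimits_Q y=\int \mathrm{ex}_y(\gamma(a))\,da. \tag{1}$$

Fix a target flow $f$ and put $\ell_e=l_e(f_e)$. Let $\mathcal P^f$ consist of the paths in $\mathcal P$ whose edges all carry flow, and let $L=\max_{P\in\mathcal P^f}\ell(P)$. This is at most the $L$ of [5, Theorem 2], which ranges over all paths and uses $l_e(1)$.

Given path costs $C_a(P)$, measurable in $a$, a *best response* is a routing in which every user takes a cheapest path. Let $\mathrm{BR}(C)$ be the set of flows of best responses. Tolls $\tau\in\mathbb R^E_{\ge0}$ define the costs $\alpha(a)\ell(P)+\tau(P)$. They *induce* $f$ if $f$ is the flow of a best response to these costs, that is, if $f$ is a Nash flow.

If valuations are positive and latencies strictly increase, there is then no other Nash flow $f'$. Indeed, add each user's two optimality inequalities, divide by $\alpha(a)$, and integrate. This gives $\sum_e(l_e(f_e)-l_e(f'_e))(f_e-f'_e)\le0$.

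The following facts are standard. Part (ii) is from [6,9,19].

**Lemma 1.**

(i) *$\mathrm{BR}(C)$ is nonempty, compact and convex. If $C^r\to C$ pointwise, $g^r\in \mathrm{BR}(C^r)$ and $g^r\to g$, then $g\in\mathrm{BR}(C)$.*

(ii) *If $f$ is minimal and $\alpha$ takes finitely many values, then some tolls induce $f$.*

(iii) *Suppose $\gamma$ has flow $f$ and is a best response to the costs $\alpha(a)\ell(P)+\sigma(P)$, for some $\sigma\in\mathbb R^E$. Then $\gamma$ is a best response under all tolls that induce $f$.*

**Proof.** (i) Let $\nu_S$ be the measure of the users whose set of cheapest paths is $S$. Then $\mathrm{BR}(C)=\sum_S\nu_S\,\mathrm{conv}\{\chi_P:P\in S\}$. For each user and all large $r$, every $C^r$-cheapest path is $C$-cheapest. The measure of the users for whom this fails at step $r$ therefore tends to zero. So does the distance from $g^r$ to $\mathrm{BR}(C)$.

(ii) Minimize $\int\alpha(a)\ell(\gamma(a))\,da$ over routings whose flow is at most $f$. This is a finite linear program. By minimality, its solution has flow exactly $f$. By complementary slackness, the multipliers of the capacity constraints induce $f$.

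(iii) Let $\gamma'$ have flow $f$ and be a best response under $\tau$. Compare the two routings under $\sigma$ and cancel $\sigma\cdot f$. This gives $\int\alpha\,\ell(\gamma)\le\int\alpha\,\ell(\gamma')$. Adding $\tau\cdot f$ shows that, under $\tau$, the total cost of $\gamma$ is at most that of $\gamma'$. Since $\gamma'$ minimizes the cost of each user, so does $\gamma$. □

A *test* for a network is a finite system of inequalities $y^j\cdot c\ge b_j$, with $y^j\in\mathbb R^E_{\ge0}$, such that:

* **(T1)** every feasible flow satisfies the system;
* **(T2)** if $c$ lies in the affine hull $\mathrm{aff}\,Q$ and satisfies the system, then $c\ge g$ for some $g\in Q$;
* **(T3)** every excess $\mathrm{ex}_{y^j}(P)$ is either $0$ or at least $1$.

Condition (T3) only fixes the scale, and it holds whenever the $y^j$ are integral. In (T2), the vector $c$ may be assumed to satisfy flow conservation, since it lies in $\mathrm{aff}\,Q$. Every network has a test, given by the suitably scaled facets of $Q+\mathbb R^E_{\ge0}$.

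Let $\Delta$ be the infimum, over all tests, of the largest coefficient $y^j_e$. A network is *standard* if the system $c\ge0$ is a test.

## 3. Which tolls are necessary and sufficient

**Theorem 2.** *Let $f$ be a minimal flow in any network, and let $y^j\cdot c\ge b_j$ be a test. Then $f$ is induced by tolls*
$$\tau=\sum_j\lambda_jy^j,\qquad 0\le\lambda_j\le\alpha_{\max}L,$$
*in which at most $m$ of the $\lambda_j$ are nonzero. In particular:*

(a) *in a standard network, tolls of at most $\alpha_{\max}L$ suffice;*

(b) *in every network, tolls of at most $m\Delta\alpha_{\max}L$ suffice.*

*Intuition of proof.* We split given tolls into one penalty for each inequality, so that a path of least toll incurs no penalty. No user accepts a penalty above $\alpha_{\max}L$. Larger penalties can therefore be cut down without changing anyone's choice.

**Proof.** We begin with the splitting.

**Claim 3.** *For each $\sigma\in\mathbb R^E_{\ge0}$ there are numbers $\eta_j\ge0$, at most $m$ of them nonzero, such that*
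$$\mathrm{ex}_\sigma(P)=\sum_j\eta_j\,\mathrm{ex}_{y^j}(P)\qquad\text{for all }P\in\mathcal P .$$
*Moreover, $\min_Q y^j=b_j$ whenever $\eta_j>0$.*

To prove the claim, choose a $\sigma$-shortest path $P_i$ for each commodity, and put $h=\sum_i d_i\chi_{P_i}$. Let $R$ be the set of solutions of the test in $\mathrm{aff}\,Q$. By (T1) and (T2), $Q\subseteq R\subseteq Q+\mathbb R^E_{\ge0}$. As $\sigma\ge0$, the point $h$ minimizes $\sigma$ over $R$. Linear programming duality gives
$$\sigma=z+\sum_j\eta_jy^j,$$
where $\eta\ge0$, the function $c\mapsto z\cdot c$ is constant on $Q$, and $\eta_j>0$ only if $y^j\cdot h=b_j$. By Carathéodory's theorem, we may assume that at most $m$ of the $\eta_j$ are positive.

If $\eta_j>0$, then (T1) shows that $h$ minimizes $y^j$ over $Q$. By (1), every $P_i$ is then $y^j$-shortest. Next let $P\in\mathcal P_i$. Replacing $P_i$ by $P$ in $h$ gives another point of $Q$, so $z(P)=z(P_i)$. Hence
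$$\sigma(P)-\sigma(P_i)=\sum_j\eta_j\bigl(y^j(P)-y^j(P_i)\bigr),$$
which proves the claim.

Now suppose that some tolls $\sigma$ induce $f$, by means of a routing $\gamma$. Raising $\sigma$ on edges with $f_e=0$ keeps $\gamma$ a best response. So we may assume that each commodity has a $\sigma$-shortest path in $\mathcal P^f$. Put $W=\alpha_{\max}L$. User $a$ could take that path, and therefore
$$u(a):=\alpha(a)\ell(\gamma(a))+\mathrm{ex}_\sigma(\gamma(a))\le\alpha(a)L\le W .$$

Take $\eta$ from Claim 3, and define
$$\lambda_j=\min\{\eta_j,W\},\qquad \tau=\sum_j\lambda_jy^j,\qquad \rho(P)=\sum_j\lambda_j\,\mathrm{ex}_{y^j}(P).$$
On each $\mathcal P_i$, the functions $\tau$ and $\rho$ differ by a constant. If $\rho(P)\ne\mathrm{ex}_\sigma(P)$, then some $j$ has $\lambda_j=W$ and $\mathrm{ex}_{y^j}(P)>0$. In that case (T3) gives $\rho(P)\ge W$. Thus
$$\min\{\mathrm{ex}_\sigma(P),W\}\le\rho(P)\le\mathrm{ex}_\sigma(P). \tag{2}$$

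Let $P$ be any path available to $a$. We have both $u(a)\le W$ and $u(a)\le\alpha(a)\ell(P)+\mathrm{ex}_\sigma(P)$. With (2), this yields
$$\alpha(a)\ell(\gamma(a))+\rho(\gamma(a))\le u(a)\le\alpha(a)\ell(P)+\rho(P). \tag{3}$$
So $\tau$ induces $f$.

It remains to show that $\sigma$ exists. By Lemma 1(ii), inducing tolls exist for each of the valuations $\lfloor r\alpha\rfloor/r$, $r=1,2,\dots$. The argument above lets us bound them independently of $r$. By Lemma 1(i), a limit point of these tolls induces $f$ for $\alpha$.

For (a), take the $y^j$ to be the unit vectors. For (b), take tests whose largest coefficients tend to $\Delta$, and apply Lemma 1(i) again. □

**Remarks.** 1. By flow decomposition, a network with one source or one sink is standard. Thus (a) contains the main theorem of [5].

2. Each facet of $Q+\mathbb R^E_{\ge0}$ has its direction space spanned by vectors in $\{0,\pm1\}^E$. Cramer's rule and Hadamard's inequality give $\Delta\le m^{m/2}$. Thus (b) also recovers an exponential bound, as in [6].

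3. The proof does not use the directions of the edges. It applies equally to undirected networks, where $f_e$ counts the traffic in both directions.

### 3.1. Lower bounds for every acyclic network

We first show how to make any feasible flow $f$ in an acyclic graph system optimal. Take $D:V\to\mathbb Z$ such that $\mu_e:=D(w)-D(v)\ge1$ for each edge $e=(v,w)$. Take also a set $F$ of edges that carry flow. Define
$$l_e(x)=\begin{cases}2\mu_ex/f_e&\text{if }e\in F,\\ \mu_e(2+x/f_e)&\text{if }e\notin F\text{ and }f_e>0,\\ \mu_e(4+x)&\text{if }f_e=0.\end{cases} \tag{4}$$
In the three cases, $\ell_e$ equals $2\mu_e$, $3\mu_e$ and $4\mu_e$. The total latency is strictly convex, and its gradient at $f$ is $4\mu$. Since $\mu\cdot g$ is constant on $Q$, the flow $f$ is the unique system optimum.

**Theorem 4.** *Fix an acyclic network. Consider instances on it with strictly increasing affine latencies and two positive valuations.*

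(a) *In some such instance, every toll vector that induces the system optimum has an entry of at least $\Delta\alpha_{\max}L/(3n)$.*

(b) *Suppose the network is not standard, and let $K>0$. In some such instance, whenever tolls induce the system optimum, a positive fraction of the users $a$ pay more than $K\alpha(a)L$.*

**Proof.** We build one instance for each facet $\Phi$ of $Q$. Choose $y\in\mathbb R^E$ whose set of minimizers in $Q$ is $\Phi$. Call a path *tight* if its $y$-excess is zero. By (1), $\Phi$ consists of the flows routed on tight paths. Scale $y$ so that the least positive excess is $1$. Say this excess is attained by a path $P^*$ of commodity 1.

Let $D$ be a topological numbering of the nodes by $1,\dots,n$. Put $\ell_e=2\mu_e$ on $P^*$, $\ell_e=3\mu_e$ on the remaining edges of tight paths, and $\ell_e=4\mu_e$ elsewhere. All paths in $\mathcal P_1$ have the same $\mu$-length. Hence every one other than $P^*$ has latency at least $\ell(P^*)+1$. Let $P^0$ be a tight path in $\mathcal P_1$ of least latency, and put
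$$\beta=\ell(P^0)-\ell(P^*)\ge1 .$$

Give half of the users of commodity 1 valuation $1$, and split them evenly between $P^*$ and $P^0$. Give all other users valuation $\delta\in[0,1)$, and spread them evenly over the tight paths of their commodities. Call this routing $\gamma$ and its flow $f$. The functions (4) with $F=P^*$ make $f$ the unique system optimum, with latencies $\ell$. Neither $f$ nor $\ell$ depends on $\delta$, and $L\le3(n-1)$.

We show that when $\delta=0$, all tolls $\tau$ that induce $f$ satisfy
$$\mathrm{ex}_\tau=\beta\,\mathrm{ex}_y. \tag{5}$$

First, $\gamma$ is a best response under the vector $\beta y$. This is clear for users of valuation $0$. For users of valuation $1$, the quantity $\ell(P)+\beta\,\mathrm{ex}_y(P)$ equals $\ell(P^0)$ on $P^*$ and on $P^0$. On other tight paths it is at least $\ell(P^0)$, by the choice of $P^0$. On paths that are not tight it is at least $\ell(P^*)+\beta=\ell(P^0)$.

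By Lemma 1(iii), $\gamma$ is a best response under $\tau$ as well. Users of valuation $0$ occupy every tight path, so all tight paths are $\tau$-shortest. The affine functions $\tau\cdot c-\min_Q\tau$ and $y\cdot c-\min_Qy$ therefore both vanish on $\Phi$. Since $\Phi$ spans a hyperplane of $\mathrm{aff}\,Q$, the first equals $\beta'$ times the second on $\mathrm{aff}\,Q$, for some $\beta'$.

Evaluate them at a flow that sends one commodity along $P$ and all others along tight paths. This gives $\mathrm{ex}_\tau(P)=\beta'\,\mathrm{ex}_y(P)$. Users of valuation $1$ are indifferent between $P^*$ and $P^0$, so $\beta'=\beta$. This proves (5).

By (5), the inequality $\tau\cdot c\ge\min_Q\tau$ defines $\Phi$ and satisfies (T3). *Choosing one such $\tau$ for each facet therefore gives a test, whose solution set in $\mathrm{aff}\,Q$ is $Q$.*

(a) We may assume $\Delta>0$. Suppose (a) fails. Then for each facet and each $\delta>0$, some inducing tolls are bounded by $\Delta(n-1)/n$. By Lemma 1(i), the same holds for $\delta=0$. The resulting test contradicts the definition of $\Delta$.

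(b) Suppose (b) fails for $K$. Then for each facet and each $\delta>0$, there are inducing tolls under which every user $a$ pays at most $K\alpha(a)L$. No user's cost exceeds $(K+1)L$, so all tolls may be capped at this value. Each commodity has users of valuation $\delta$, so $\min_Q\tau\le K\delta L$.

Letting $\delta\to0$, we obtain inducing tolls for $\delta=0$ with $\min_Q\tau=0$. Each facet is thus defined by an inequality $\tau\cdot c\ge0$ with $\tau\ge0$. All these inequalities follow from $c\ge0$. So the network is standard, a contradiction. □

Consequently, for a class of acyclic networks, the worst-case toll divided by $\alpha_{\max}L$ is polynomially bounded if and only if $\Delta$ is.

### 3.2. Bounding total toll for general preferences

In standard networks, we can drop linearity altogether. Let $C_a(P,p)$ be the cost to user $a$ of taking path $P$ and paying a total toll $p\ge0$, when the traffic is $f$. We require it to be measurable in $a$ and continuous in $p$. It need not be additive over edges, separable in time and money, or monotone.

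We say that $a$ has *willingness to pay at most* $W(a)\ge0$ if
$$C_a(P,p)>C_a(P',0)$$
for all $p>W(a)$ and all paths $P,P'$ of her commodity with $P'\in\mathcal P^f$. A linear user satisfies this with $W(a)=\alpha(a)L$. The condition is a relative of Su's assumption that tenants prefer a free room [16]. It places no restriction on how two tolled paths compare.

**Theorem 5.** *Let $f$ be a minimal flow in a standard network. Suppose each user $a$ has willingness to pay at most $W(a)\le W<\infty$. Then there are tolls of at most $W$ on each edge under which $f$ is a Nash flow, every commodity has a toll-free path, and user $a$ pays at most $W(a)$.*

**Proof.** Delete the edges with $f_e=0$. The network stays standard: the affine hull of the feasible flows only shrinks, and a flow $g\le c$ vanishes wherever $c$ does. The set
$$S=\{\tau\ge0:\tau\cdot f\le W+1\}$$
is now compact. For $g\in Q$ and $\sigma\in S$, define
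$$M(g)=\operatorname*{arg\,max}_{\sigma'\in S}\ \sigma'\cdot(g-f),\qquad T(\sigma)=\{\tau\ge0:\ \tau(P)=\mathrm{ex}_\sigma(P)\text{ for all }P\}.$$

Apply Claim 3 to the test $c\ge0$. If $\eta_e>0$, then some feasible flow avoids $e$. The excess of a path for the unit vector of $e$ is then $1$ if the path uses $e$, and $0$ otherwise. Hence $\eta\in T(\sigma)$, and $T(\sigma)$ is nonempty. By (1), every $\tau\in T(\sigma)$ satisfies
$$\tau\cdot g=\sigma\cdot g-\min\nolimits_Q\sigma\qquad\text{for all }g\in Q. \tag{6}$$
In particular, $T(\sigma)\subseteq S$.

Write $\mathrm{BR}(\tau)$ for the set of best-response flows under the costs $C_a(P,\tau(P))$. Consider the correspondence
$$(\sigma,\tau,g)\mapsto M(g)\times T(\sigma)\times\mathrm{BR}(\tau)$$
on the compact convex set $S\times S\times Q$. By Lemma 1(i) and the continuity of $\mathrm{ex}_\sigma$ in $\sigma$, it has nonempty convex values and a closed graph. By Kakutani's theorem [8], such a correspondence has a fixed point $(\sigma,\tau,g)$.

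Under $\tau$, each commodity has a toll-free path. So user $a$ pays at most $W(a)$, and $\tau\cdot g\le W$. By (6), $\tau\cdot(g-f)=\sigma\cdot(g-f)$, so $\tau\in M(g)$.

Suppose $g\neq f$. By minimality, $g_e>f_e$ for some $e$, so the maximum defining $M(g)$ is positive. Then $\tau\cdot f=W+1$, since otherwise $\tau$ could be scaled up. It follows that $\tau\cdot g>W+1$, a contradiction. Hence $g=f$.

Every remaining edge is used, so its toll is at most $W$. Restore the deleted edges with toll $W$. By continuity, no user strictly prefers a path containing one of them to her toll-free path. □

For general preferences, we do not claim that $f$ is the only Nash flow.

By Theorems 4(b) and 5, an acyclic network admits the payment bound $\alpha(a)L$ in all instances if and only if it is standard. Here is a combinatorial sufficient condition.

**Corollary 6.** *If no simple directed cycle of $G^+$ contains two return arcs, then the network is standard, so Theorems 2(a) and 5 apply. This holds if there is one source or one sink. It also holds for a planar corridor: a graph drawn without crossings in a disc, with $s_1,\dots,s_k,t_k,\dots,t_1$ on the boundary in this cyclic order.*

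**Proof.** Let $c\in\mathrm{aff}\,Q$ be nonnegative. Putting $d_i$ on the $i$th return arc extends $c$ to a circulation in $G^+$. Decompose it into simple cycles. The cycles through the $i$th return arc contain no other return arc, so they route $d_i$ units from $s_i$ to $t_i$ in $G$. This proves (T2), and (T1) and (T3) are immediate.

If there is one source or one sink, all return arcs share a head or share a tail. No simple cycle then contains two of them.

In a corridor, suppose that a simple cycle uses the return arcs indexed by $I$, where $|I|\ge2$. Removing them leaves node-disjoint paths from $s_i$ to $t_{\pi(i)}$, for a cyclic permutation $\pi$ of $I$. Put $i=\min I$ and $j=\pi^{-1}(i)$. The nodes $s_i,s_j,t_{\pi(i)},t_i$ lie on the boundary in this order. The paths from $s_i$ and $s_j$ must therefore meet, a contradiction. □

## 4. Tolls for more general commodities

We return to linear users, and consider networks that need not be standard.

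### 4.1. Series parallel graphs

Let $G$ be a directed two-terminal series parallel graph. Sources and sinks may be placed at any of its nodes. We give an algorithm that turns any tolls inducing $f$ into linear tolls.

Bhaskar et al. [3] describe tolls on such graphs by differences between parallel parts, for homogeneous users. Majthoub Almoghrabi et al. [11] split commodities along the decomposition. We use both ideas.

#### 4.1.0. Definitions

A *block* is a parallel composition of one or more branches. A *branch* is a single edge, or a series composition of two or more blocks. The graph $G$ is a block, and we fix a decomposition tree of this form. A path *through* a block or branch joins its two terminals within it.

For a block or branch $X$, let $L_X$ be the largest latency $\ell(P)$ of a path through $X$. Let $\sigma[X]$ be the least toll $\sigma(P)$ of such a path. The *surcharge* of a branch $B$ of a block $H$ is
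$$\epsilon_B=\sigma[B]-\sigma[H]\ge0 .$$
Every block has a branch of surcharge zero.

#### 4.1.1. Algorithm ReduceToll

*Step 1.* Given tolls $\sigma$ that induce $f$, compute all $L_X$ and all surcharges from the bottom up.

*Step 2.* For each branch $B$ of each block $H$, put $\epsilon'_B=\min\{\epsilon_B,\alpha_{\max}L_H\}$.

*Step 3.* Put $\theta(G)=0$ and work from the top down. For a branch $B$ of $H$, put $\theta(B)=\theta(H)+\epsilon'_B$. If $B$ is an edge $e$, set $\tau_e=\theta(B)$. Otherwise, divide $\theta(B)$ among the blocks $H'$ of $B$ so that
$$0\le\theta(H')\le\alpha_{\max}(L_G-L_{H'}). \tag{7}$$

#### 4.1.2. Analysis of algorithm ReduceToll

**Theorem 7.** *In a directed two-terminal series parallel graph with arbitrary commodities, every feasible flow is induced by tolls of at most $\alpha_{\max}\min\{L_G,2L\}$ on each edge.*

**Proof.** The graph is acyclic, so $f$ is minimal, and Theorem 2 supplies $\sigma$.

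*Size of the tolls.* The root satisfies (7). If a block satisfies (7), then each of its branches has $\theta(B)\le\alpha_{\max}L_G$. Suppose $B$ consists of blocks $H_1,\dots,H_r$ with $r\ge2$. The nonnegative numbers $L_G-L_{H_j}$ sum to $rL_G-L_B\ge L_G$, so the division in Step 3 is possible. Hence $0\le\tau_e\le\alpha_{\max}L_G$ for all $e$.

Every block has a branch with $\epsilon'_B=0$. Induction from the leaves therefore gives $\tau[X]=\theta(X)$. Thus the surcharges of $\tau$ are the $\epsilon'_B$.

*Paths through a block.* Fix a user $a$. Let $\kappa(X)$ be the minimum of $\alpha(a)\ell(P)+\sigma(P)-\sigma[X]$ over the paths $P$ through $X$. It equals $\alpha(a)\ell_e$ on a single edge, and it adds over series compositions. For a block,
$$\kappa(H)=\min_B\,\bigl(\kappa(B)+\epsilon_B\bigr).$$
A path through $H$ is cheapest exactly when it takes a minimizing branch of $H$ and of each smaller block that it traverses.

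A path of least toll shows that $\kappa(H)\le\alpha_{\max}L_H$. Since $\kappa(B)\ge0$, Step 2 does not change the surcharge of a minimizing branch. Any term that it does change remains at least $\alpha_{\max}L_H$. By induction, the values $\kappa(X)$ are the same under $\tau$ as under $\sigma$. Cheapest paths through a block therefore remain cheapest.

*Paths of a commodity.* Let $u\ne v$ be nodes joined by a path within a block $H$. We claim that the $u$–$v$ paths in $H$ are exactly the concatenations of paths through a fixed sequence of blocks. If $u$ and $v$ are the terminals of $H$, take $H$ itself. Otherwise one of them is an inner node of a branch, and this branch contains all the paths. Split the paths where consecutive blocks of the branch meet, and apply induction to each piece.

Now take $H=G$. A user's path is cheapest exactly when each of its pieces is cheapest through its block. So $\tau$ induces $f$.

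*The bound $2\alpha_{\max}L$.* Raise $\sigma$ on unused edges as in the proof of Theorem 2. Cap all surcharges at $W=\alpha_{\max}L$ in Step 2, and divide $\theta(B)$ equally in Step 3. By induction, $\theta(H)\le W$ for blocks and $\theta(B)\le2W$ for branches.

The excess of a path is the sum of the surcharges of the branches it traverses, at all depths, within its sequence of blocks. Hence $\rho=\mathrm{ex}_\tau$ satisfies (2), and (3) shows that $\tau$ induces $f$. □

### 4.2. Other graphs

Theorem 2 turns max-flow min-cut theorems into toll bounds. We use the following weighted planar form of the Lucchesi–Younger theorem [10].

> In a planar digraph with nonnegative arc weights, the least weight of an arc set meeting every directed cycle equals the largest value of a fractional packing of directed cycles within those weights.

Its application to multicommodity feasibility is classical; see [14].

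**Theorem 8.** *If $G$ is acyclic and $G^+$ is planar, then every feasible flow is induced by tolls of at most $m\alpha_{\max}L$. For infinitely many $m$, there is such a network with affine latencies whose system optimum requires a toll of at least $(m-2)\alpha_{\max}L/48$.*

**Proof.** Consider the inequalities $y\cdot c\ge\min_Qy$ for all $y\in\{0,1\}^E$. They satisfy (T1) and (T3). Let $c$ satisfy them, so that in particular $c\ge0$. Weight the edges by $c$ and the return arcs by the demands.

Let $A$ be an arc set meeting every directed cycle of $G^+$. If $A$ omits the return arc of commodity $i$, then $A\cap E$ meets every path in $\mathcal P_i$. The inequality for $y=\chi_{A\cap E}$ thus shows that $A$ has weight at least $\sum_id_i=1$. So there is a cycle packing of value $1$.

Since $G$ is acyclic, every cycle uses a return arc. These arcs have total weight $1$. Hence each cycle of the packing uses exactly one, and all return arcs are saturated. Removing them leaves a feasible flow $g\le c$. This proves (T2), so $\Delta\le1$ and Theorem 2(b) applies.

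For the lower bound, take nodes $u,u'$ and $v_1,\dots,v_{2q+1}$. For odd $j$, the node $v_j$ has edges to $u$ and $u'$. For even $j$, it has edges from $u$ and $u'$. Thus $m=4q+2$.

For $1\le j\le2q$, commodity $j$ joins $v_j$ and $v_{j+1}$, directed from the odd index to the even one. All demands are equal. The users of commodity $j$ have valuation $1$ if $j$ is odd and $2$ if $j$ is even. To see that $G^+$ is planar, place the $v_j$ on a line, with $u$ above it and $u'$ below it.

Let $f$ split each commodity equally between $u$ and $u'$. By induction from $v_1$, every routing with flow $f$ splits the commodities in this way. Use the latencies (4), with $\mu_e=1$ and with $F$ the set of edges at $u$. Paths via $u$ have latency $4$ and paths via $u'$ have latency $6$. Hence $\alpha_{\max}L=12$.

Given tolls that induce $f$, let $x_j$ be the toll between $v_j$ and $u$ minus the toll between $v_j$ and $u'$. Each commodity is indifferent between its two paths. So $x_j+x_{j+1}$ equals $2$ for odd $j$ and $4$ for even $j$. It follows that $x_{2q+1}-x_1=2q$. Some toll is therefore at least $q=(m-2)\alpha_{\max}L/48$. □

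This example shows that the order of the factor $m$ in Theorem 2(b) cannot be lowered. Its underlying graph $K_{2,2q+1}$ is series parallel as an undirected graph, so the two-terminal orientation in Theorem 7 is needed.

For undirected networks, the *cut condition* requires each cut to have capacity at least the demand it separates. It suffices for fractional feasibility if $G$ is planar with all sources and sinks on one face [12], or if $G^+$ is planar [15]. In either case, the cut inequalities together with $c\ge0$ form a test with coefficients $0$ and $1$. By Remark 3, tolls of at most $m\alpha_{\max}L$ induce every minimal flow in these networks.

## 5. Conclusions

We have bounded optimal tolls in terms of the inequalities that describe feasible flows. The linear bound of [5] extends to all standard networks, with general preferences, and to two-terminal series parallel graphs with arbitrary commodities. Among acyclic networks, the bound on total payments holds exactly in the standard ones, and $\Delta$ determines the worst-case edge toll within a factor $3mn$.

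We leave open whether a similar lower bound holds in networks with directed cycles. We also do not know whether standard networks can be recognized in polynomial time.
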